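\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\numberwithin{equation}{section}

\title[Sequential Computation of the Sign Covariance]{Efficient Sequential Computation of the Bergsma--Dassios Sign Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weihs, Drton and Leung (2016) computed the sign covariance $t^*$ of $n$ observations in $O(n^2\log n)$ operations, and $O(n\log n)$ operations are now known to suffice when there are no ties. We show that $O(n^{13/9+\varepsilon})$ operations give $t^*$ exactly, with arbitrary ties, for \emph{all} initial segments of the data, and more generally after every step of a given sequence of $n$ insertions and deletions. We also compute $t^*$ for all contiguous windows in $O(n^2\log^2 n)$ operations, which is optimal up to the logarithmic factors.
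\end{abstract}

\maketitle

\section{Introduction}

Kendall's $\tau$ and Spearman's $\rho$ respond to monotone association and can miss other forms of dependence entirely. The sign covariance $\tau^*$ of \citet{bd14} is zero exactly under independence, a fact now established for every bivariate law \citep{gh26,bd26}. Its empirical version $t^*$ is an average over quadruples of observations. \citet{wdl16} lowered the cost of computing it from $O(n^4)$ to $O(n^2\log n)$, and \citet{hh16} lowered it to $O(n^2)$, both allowing ties. For data without ties, \citet{el21} and \citet{ez20} reached $O(n\log n)$.

Each of these algorithms returns one number, whereas data that come in a sequence often call for many. Tests for a change in dependence compare a rank correlation across all initial segments \citep{dvww17}, and rolling and scan statistics evaluate it on windows. Separate runs of the fastest algorithms above cost $O(n^2\log n)$ for all initial segments and $O(n^3\log n)$ for all windows, or $O(n^3)$ and $O(n^4)$ in the presence of ties. We know of no better published bounds.

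Here we compute $t^*$ for all initial segments in $O(n^{13/9+\varepsilon})$ time and for all windows in $O(n^2\log^2n)$ time, with arbitrary ties. The first algorithm also allows deletions. It strengthens the result of \citet{wdl16} by producing $n$ values in polynomially less time than their bound for one, although it does not improve on $O(n\log n)$ if only one value is wanted. Its exponent lies below $3/2$, and Section~\ref{sec:converse} shows that any algorithm with this property counts the triangles of a graph in subcubic time. Accordingly, ours uses fast matrix multiplication.

Several of our tools are borrowed. Writing a rank statistic through tree-shaped systems of comparisons is the idea behind the corner trees of \citet{el21}, and \citet{wdm18} applied range trees to sign covariances. The separation of low from high degrees is due to \citet{ayz97}, and thin matrix products over blocks of vertices appear in the triangle listing algorithm of \citet{bpvz14}. Closest in method is \citet{chan23}, who combines range trees with degree splitting to detect four-vertex patterns among boxes of any fixed dimension in $O(n^{1.715})$ time. Closest in subject are \citet{dkpv20}, who relate inversion counts on windows to triangle counts, and \citet{be26}, who study range queries for permutation patterns.

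\subsection{Background and Setup}

A \emph{sample} $S$ is a finite multiset of points $(x_i,y_i)\in\R^2$. Write $I(z_1,z_2<z_3,z_4)$ for the indicator that $\max(z_1,z_2)<\min(z_3,z_4)$. The kernel of \citet{bd14} is
\begin{equation}\label{eq:a}
\begin{split}
a(z_1,z_2,z_3,z_4)={}&I(z_1,z_3<z_2,z_4)+I(z_2,z_4<z_1,z_3)\\
&-I(z_1,z_2<z_3,z_4)-I(z_3,z_4<z_1,z_2).
\end{split}
\end{equation}
For $\mathbf i=(i_1,\dots,i_4)$ let $x_{\mathbf i}=(x_{i_1},\dots,x_{i_4})$, and similarly for $y$. Put
\[
U(S):=\sum_{i_1,\dots,i_4\text{ distinct}}a(x_{\mathbf i})a(y_{\mathbf i}),
\qquad
t^*(S):=\frac{(|S|-4)!}{|S|!}\,U(S)\quad\text{if }|S|\ge4.
\]
By computing $t^*$ exactly we mean computing the integer $U$. Our algorithms are deterministic. They access the data through comparisons, and operations on integers of $O(\log n)$ bits have unit cost.

Let $\alpha$ be the dual exponent of matrix multiplication over $\mathbb Q$. This is the largest number such that, for every $\varepsilon>0$, an $N\times\lceil N^\alpha\rceil$ matrix can be multiplied by an $\lceil N^\alpha\rceil\times N$ matrix in $O(N^{2+\varepsilon})$ arithmetic operations. \citet{vxxz24} proved $\alpha\ge0.321334$. Recent preprints give $\alpha>0.465$ \citep{openai26} and then $\alpha\ge1/2$ \citep{uz26,abz26}. We also use that two $N\times N$ matrices can be multiplied in $O(N^{12/5})$ operations \citep{cw90}. For fixed $\varepsilon$, such bounds are attained by applying one bilinear scheme with rational coefficients recursively \citep[Chapter~15]{bcs97}. Throughout,
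\[
\eta:=\min\{\alpha,2/5\},\qquad \gamma:=\frac{6-2\eta}{4-\eta}.
\]
Thus $\gamma=13/9$, and the bound from 2024 alone already gives $\gamma<1.457$.

\begin{thm}\label{thm:main}
Fix $\varepsilon>0$. Suppose we are given a list of $n$ updates to an initially empty sample, each of which inserts a point or deletes a point that is present. Let $S_t$ be the sample after $t$ updates. Then $U(S_1),\dots,U(S_n)$ can all be computed in $O(n^{\gamma+\varepsilon})$ time, for any pattern of ties.
\end{thm}

Initial segments are the case without deletions. For a rolling window of width $k$, apply the theorem to stretches of $k$ shifts, each preceded by the insertion of the current window. A series of length $n$ then costs $O(nk^{4/9+\varepsilon})$.

\begin{thm}\label{thm:windows}
Given $(x_1,y_1),\dots,(x_n,y_n)$, with any pattern of ties, the values of $U$ on all windows $S_{l,r}=\{(x_i,y_i):l\le i\le r\}$ can be computed in $O(n^2\log^2n)$ time.
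\end{thm}

Section~\ref{sec:sparse} evaluates two particular sums over sparse tables, and Section~\ref{sec:general} reduces Theorem~\ref{thm:main} to them. Theorem~\ref{thm:windows}, which needs no matrix multiplication, is proved in Section~\ref{sec:windows}.

\subsection{A Preliminary Lemma}

A \emph{star} with \emph{center} $k\in\{1,2,3,4\}$ is a function
\[
\sigma(z_1,z_2,z_3,z_4)=\prod_{j\ne k}I(z_j\diamond_j z_k),
\]
where each relation $\diamond_j$ is one of $<,\le,>,\ge$ or is always true. A \emph{star sum} is a statistic
\[
\Lambda(S)=\sum_{\mathbf i}\sigma(x_{\mathbf i})\,\sigma'(y_{\mathbf i}),
\]
where $\sigma$ and $\sigma'$ are stars, possibly with different centers, and $\mathbf i$ runs over all $|S|^4$ quadruples, repetitions included.

\begin{lem}\label{lem:stars}
There is a fixed finite list of star sums $\Lambda_\nu$, integers $c_\nu$ and exponents $d_\nu\in\{0,1,2\}$ such that every nonempty sample satisfies
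\[
U(S)=\sum_\nu c_\nu\,|S|^{-d_\nu}\Lambda_\nu(S).
\]
\end{lem}

The proof is in Appendix~\ref{sec:proof}. By the lemma, it is enough to prove both theorems with a single star sum in place of $U$.

\section{The Algorithm for Two Sparse Sums}\label{sec:sparse}

A \emph{table} is a function given by a list of \emph{entries}, each consisting of a position and a value. It is zero at unlisted positions. Let $u,v,w$ range over three finite sets, each partitioned into \emph{classes}, and write $\bar u,\bar v,\bar w$ for the classes of $u,v,w$. We consider
\begin{align}
J_1&=\sum_{u,v,w}A(u,v)\,B(v,w)\,C(u,w)\,D(\bar u,\bar v,\bar w),\label{eq:J1}\\
J_2&=\sum_{u,v,w}A(u,v)\,B(v,w)\,C(\bar u,w)\,D(u,\bar w),\label{eq:J2}
\end{align}
where the four tables have at most $m$ entries in total.

The procedures below branch only on positions, never on values. We regard them as writing a \emph{straight-line program}, that is, a sequence of additions, subtractions and multiplications applied to the values and to rational constants. The constants come from the matrix multiplication schemes, so they lie in a finite set depending only on $\varepsilon$. Sorting and looking up positions costs a factor $O(\log m)$, which we absorb into $m^\varepsilon$.

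Set
\[
N=\lceil m^{2/(4-\eta)}\rceil,\qquad \kappa=\lfloor N^{\eta/2}\rfloor,\qquad \Delta=N/\kappa,\qquad T=N^3/\kappa^2 .
\]
These choices give
\begin{equation}\label{eq:param}
m\le N^2/\kappa,\qquad \kappa^2\le N^\alpha,\qquad \kappa^5\le N,\qquad T=O(m^\gamma).
\end{equation}

Suppose that each entry of two given tables determines a value of some variable, or of its class. The \emph{degree} of a value is the number of entries of the two tables that have it. A \emph{match} is a pair of entries, one from each table, that have the same value. For any $d>0$,
\begin{equation}\label{eq:degree}
\begin{gathered}
\text{the values of degree at most $d$ have at most $md$ matches in total,}\\
\text{and at most $m/d$ values have degree above $d$.}
\end{gathered}
\end{equation}
Call a value \emph{light} if its degree is at most $\Delta$, and \emph{heavy} otherwise. By \eqref{eq:param}, the light values have at most $T$ matches, and at most $N$ values are heavy.

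Both sums are linear in each table. We may therefore add up the terms that use a chosen set of entries and then delete those entries. Degrees always refer to the original tables, so \eqref{eq:degree} remains true after deletions.

\begin{lem}\label{lem:rich}
Suppose that $u$, $v$ and $z$ take at most $N$ values each. Let $A(u,v)$ have at most $m$ entries, and let $E(u,z)$ be any table. For a class $c$ of values of $u$, call the pair $(c,v)$ \emph{rich} if $|c|>\kappa^2$ or if $A$ has more than $\kappa$ entries $(u,v)$ with $u\in c$. Then there are at most $2N^2/\kappa^2$ rich pairs, and the sums
\[
P(c,v,z)=\sum_{u\in c}A(u,v)E(u,z)
\]
can be computed for all rich $(c,v)$ and all $z$ in $O(TN^\varepsilon)$ operations.
\end{lem}

\begin{proof}
At most $N/\kappa^2$ classes have more than $\kappa^2$ elements, and they account for at most $N^2/\kappa^2$ pairs. At most $m/\kappa\le N^2/\kappa^2$ pairs satisfy the second condition.

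Order the values of $u$ so that each class is an interval, and cut this order into consecutive \emph{blocks} of length $\kappa^2$, padding the last. A class $c$ meets at most $|c|/\kappa^2+2$ blocks. For each rich pair $(c,v)$ and each block meeting $c$, form the row vector with coordinates $A(u,v)I(u\in c)$, where $u$ runs through the block. The number of rows is at most
\[
\sum_{(c,v)\text{ rich}}\Big(\frac{|c|}{\kappa^2}+2\Big)\le\frac{N^2}{\kappa^2}+\frac{4N^2}{\kappa^2}.
\]
For each block, multiply its rows, in batches of at most $N$, by the $\kappa^2\times N$ submatrix of $E$ belonging to the block. There are at most $5N/\kappa^2+\lceil N/\kappa^2\rceil$ batches. Since $\kappa^2\le N^\alpha$, each costs $O(N^{2+\varepsilon})$. Adding the product rows that belong to the same pair $(c,v)$ gives $P(c,v,\cdot)$ with $O(T)$ further operations.
\end{proof}

\begin{prop}\label{prop:sparse}
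For every $\varepsilon>0$, straight-line programs for $J_1$ and $J_2$ can be written in $O(m^{\gamma+\varepsilon})$ time.
\end{prop}

\begin{proof}
\emph{The sum $J_1$.} Measure the degree of $u$ in $A,C$, that of $v$ in $A,B$, and that of $w$ in $B,C$. In each case a match determines $(u,v,w)$, and hence one term. We can thus evaluate and remove the terms with light $u$, then those with light $v$, and then those with light $w$, in $O(T)$ operations. Discard the light values, also from their classes. Each variable now takes at most $N$ values.

Apply Lemma~\ref{lem:rich} with $E=C$ and $z=w$. The terms for which $(\bar u,v)$ is rich add up to
\[
\sum_{(c,v)\text{ rich}}\ \sum_w P(c,v,w)\,B(v,w)\,D(c,\bar v,\bar w),
\]
a sum of at most $2T$ products. Delete the corresponding entries of $A$. The form of \eqref{eq:J1} is symmetric in the three variables, so we can do the same for the rich pairs $(\bar w,v)$ of $B$, and after that for the rich pairs $(\bar v,u)$ of $A$.

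We enumerate the surviving terms separately for each entry $(\bar u,\bar v,\bar w)$ of $D$. If the class $\bar v$ has more than $\kappa^2$ elements, the third deletion has left none. Otherwise there are at most $\kappa^2$ choices of $v$. For each of them, the first deletion leaves at most $\kappa$ choices of $u$ in the class $\bar u$, and the second leaves at most $\kappa$ choices of $w$ in the class $\bar w$. By \eqref{eq:param}, the number of terms is at most $m\kappa^4\le N^2\kappa^3\le T$.

\smallskip
\emph{The sum $J_2$.} Measure the degree of $v$ in $A,B$, that of $\bar u$ in $A,C$, and that of $\bar w$ in $B,D$. Again a match determines $(u,v,w)$. After $O(T)$ operations we may therefore discard the light values of $v$, $\bar u$ and $\bar w$, so that each of these takes at most $N$ values. Now measure the degree of $u$ in $A,D$ and that of $w$ in $B,C$. The remaining terms fall into three groups, each of which we evaluate on its own copy of the tables.

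\begin{enumerate}[(i)]
\item \emph{Both $u$ and $w$ are light.} Listing at most $2T$ matches produces the tables
\begin{align*}
X(c,v,c')&=\sum_{u\in c\text{ light}}A(u,v)D(u,c'),\\
Y(c,v,c')&=\sum_{w\in c'\text{ light}}B(v,w)C(c,w).
\end{align*}
Each has at most $T$ entries, and the group contributes the sum of $XY$ over their common positions.

\item \emph{The value $u$ is heavy.} Keep only the heavy $u$, of which there are at most $N$. Apply Lemma~\ref{lem:rich} with $E=D$ and $z=\bar w$. The terms for which $(\bar u,v)$ is rich add up to
\[
\sum_{(c,v)\text{ rich}}\ \sum_w P(c,v,\bar w)\,B(v,w)\,C(c,w).
\]
For light $w$ we run through the at most $T$ matches of $B$ and $C$. For heavy $w$ we run through all rich pairs, which gives at most $2T$ products. Then we delete the entries of $A$ in rich pairs.

Consider next the $w$ of degree at most $\Delta/\kappa$. By \eqref{eq:degree} they have at most $T/\kappa$ matches. A match fixes $(\bar u,v,w)$ and leaves at most $\kappa$ choices of $u$, so these $w$ give at most $T$ terms.

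At most $m\kappa/\Delta\le\kappa N$ values of $w$ remain. For these $w$ and all heavy $u$, we obtain $\sum_vA(u,v)B(v,w)$ from $\kappa$ products of $N\times N$ matrices. The cost is $O(\kappa N^{12/5})$, which is $O(T)$ because $\kappa^3\le N^{3/5}$. We multiply the at most $\kappa N^2$ results by $C(\bar u,w)D(u,\bar w)$ and add.

\item \emph{The value $u$ is light and $w$ is heavy.} Keep only the light $u$. The form of \eqref{eq:J2} is unchanged when $(u,A,D)$ is exchanged with $(w,B,C)$, so the procedure in (ii) applies.
\end{enumerate}
For either sum the total is $O(TN^\varepsilon)$ operations, and $T=O(m^\gamma)$.
\end{proof}

\section{The General Algorithm}\label{sec:general}

We first extend Proposition~\ref{prop:sparse} to sums defined by boxes. Let $G=\{0,\dots,2^L-1\}$, where $L$ is the least integer with $2^L>n$. A \emph{box} is a product of three intervals of $G$, possibly empty.

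\begin{prop}\label{prop:boxes}
Let $Q_{j,e}$ be boxes and $Z_{j,e}$ indeterminates, for $1\le j\le4$ and $1\le e\le n$. For every $\varepsilon>0$, a straight-line program for
\begin{equation}\label{eq:boxes}
\sum_{g\in G^3}\ \prod_{j=1}^4 f_j(g),\qquad f_j(g)=\sum_{e=1}^nZ_{j,e}\,I(g\in Q_{j,e}),
\end{equation}
can be written in $O(n^{\gamma+\varepsilon})$ time.
\end{prop}

\begin{proof}
A dyadic interval of level $\ell$ consists of the elements of $G$ whose first $\ell$ bits are prescribed. Every interval is a disjoint union of dyadic intervals, at most two of each level. Splitting the boxes accordingly gives $f_j=\sum_\lambda f_j^\lambda$, where $\lambda\in\{0,\dots,L\}^3$. The function $f_j^\lambda$ \emph{reads} only the first $\lambda_1$, $\lambda_2$ and $\lambda_3$ bits of the three coordinates. As a function of these bits it is a table with at most $8n$ entries, whose values take $O(n)$ additions to form. Hence \eqref{eq:boxes} is a sum of $(L+1)^{12}$ expressions, each of which sums a product of four such tables over all settings of the bits. It suffices to treat one expression.

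A bit read by no table contributes a factor $2$. A bit read by exactly one table can be summed out within that table, which does not increase its number of entries. So assume that every bit is read by at least two tables. The tables read prefixes, and thus for each coordinate we can choose two tables that both read \emph{all} its remaining bits. View the three chosen pairs as edges in the complete graph on the four tables. Any set of at most three edges of this graph has a common vertex, lies in a triangle, or lies in a path through all four vertices.

\begin{enumerate}[(i)]
\item \emph{A common vertex.} One table reads every bit. Running through its $O(n)$ entries evaluates the sum.

\item \emph{A triangle.} Call its vertices $A,B,C$ and the fourth table $D$. Let $u$ consist of the bits read by both $A$ and $C$, let $v$ consist of those read by $A$ and $B$, and $w$ of those read by $B$ and $C$. Let $\bar u,\bar v,\bar w$ be the parts of these strings that $D$ reads. Every bit is read by two of $A,B,C$. Consequently $A$, $B$, $C$ and $D$ read exactly the bits of $(u,v)$, $(v,w)$, $(u,w)$ and $(\bar u,\bar v,\bar w)$, respectively.

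\item \emph{A path.} Name its vertices $D,A,B,C$ in order. Let $u$ consist of the bits read by both $D$ and $A$, let $v$ consist of those read by $A$ and $B$, and $w$ of those read by $B$ and $C$. Every bit lies in one of these strings. Let $\bar u$ be the part of $u$ read by $C$, and $\bar w$ the part of $w$ read by $D$. A bit of $w$ that $A$ reads lies in $v$, so $A$ reads exactly the bits of $(u,v)$. A bit of $v$ that $D$ reads lies in $u$, so $D$ reads exactly the bits of $(u,\bar w)$. Symmetrically, $B$ reads $(v,w)$ and $C$ reads $(\bar u,w)$.
\end{enumerate}

In cases (ii) and (iii) the strings $u,v,w$ may overlap. We let them vary independently and set a table to zero whenever its arguments disagree on a shared bit. The numbers of entries do not change. In both cases a bit common to $u$ and $w$ is read by $A$ and $B$, so it also lies in $v$. The factor $A(u,v)B(v,w)$ therefore vanishes unless all three strings agree. The expression is now of the form $J_1$ in case (ii) and $J_2$ in case (iii), with $m=32n$, and Proposition~\ref{prop:sparse} applies.
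\end{proof}

This program returns a single number. To extract one number per update we differentiate it. By the theorem of \citet{bs83}, a straight-line program of length $\ell$ can be turned, in $O(\ell)$ time, into one of length $O(\ell)$ that computes all first partial derivatives of its output. No new constants other than $0$ and $\pm1$ are needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let update $e$ concern the point $(x_e,y_e)$, and put $\theta_e=1$ for an insertion and $\theta_e=-1$ for a deletion. Replace the coordinates by ranks in $\{1,\dots,n\}$, giving equal ranks to equal values. Fix a star sum $\Lambda$ with stars $\sigma,\sigma'$. The signs of the first $t$ updates at any location add up to its multiplicity in $S_t$, so
\begin{equation}\label{eq:signed}
\Lambda(S_t)=\sum_{\mathbf e\in\{1,\dots,t\}^4}\theta_{e_1}\theta_{e_2}\theta_{e_3}\theta_{e_4}\,\sigma(x_{\mathbf e})\,\sigma'(y_{\mathbf e}).
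\end{equation}
The indicator that $k$ is the first position at which $\mathbf e$ attains its maximum is itself a star,
\[
\rho_k(\mathbf e)=\prod_{j<k}I(e_j<e_k)\prod_{j>k}I(e_j\le e_k).
\]
Define the polynomials
\[
\Phi_k=\sum_{\mathbf e\in\{1,\dots,n\}^4}Z_{1,e_1}Z_{2,e_2}Z_{3,e_3}Z_{4,e_4}\,\sigma(x_{\mathbf e})\,\sigma'(y_{\mathbf e})\,\rho_k(\mathbf e).
\]
The quadruples that enter \eqref{eq:signed} at time $t$ are those with maximum $t$. Sorting them by $k$ gives, with $\Lambda(S_0)=0$,
\begin{equation}\label{eq:increment}
\Lambda(S_t)-\Lambda(S_{t-1})=\theta_t\sum_{k=1}^4\frac{\partial\Phi_k}{\partial Z_{k,t}}\bigg|_{Z_{j,e}=\theta_e}.
\end{equation}

For a star with center $k$, define the intervals $K_k(z)=\{z\}$ and $K_j(z)=\{\xi\in G:z\diamond_j\xi\}$ for $j\ne k$. On $G^4$ the star equals $\sum_{\xi\in G}\prod_{j=1}^4I(\xi\in K_j(z_j))$. Substitute this expression for each of $\sigma$, $\sigma'$ and $\rho_k$. Then $\Phi_k$ takes the form \eqref{eq:boxes}, with $Q_{j,e}$ the product of the three intervals that position $j$ assigns to $x_e$, $y_e$ and $e$. Proposition~\ref{prop:boxes} and the theorem of Baur and Strassen now give a program of length $O(n^{\gamma+\varepsilon})$ for all derivatives in \eqref{eq:increment}.

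It remains to run this program on short integers. Let $d_0$ be a common denominator of its constants, which depends only on $\varepsilon$, and let $M=2d_0n^3+1$. Since $d_0$ is invertible modulo $M$, reduction modulo $M$ is a ring homomorphism on $\Z[1/d_0]$. We may thus run the program modulo $M$, at constant cost per step. Each required derivative is an integer of absolute value at most $n^3$, so its residue determines it. Partial sums of \eqref{eq:increment} give every $\Lambda(S_t)$, and Lemma~\ref{lem:stars} gives every $U(S_t)$.
\end{proof}

Algorithm~\ref{alg:main} summarizes the computation.

\begin{algorithm}[t]
\caption{Computing $U$ after each of $n$ given updates.}\label{alg:main}
\begin{algorithmic}[1]
\State Replace the coordinates by their ranks
\For{each star sum $\Lambda$ in Lemma~\ref{lem:stars}}
  \For{$k=1,\dots,4$}
    \State Write a program for $\Phi_k$ using Proposition~\ref{prop:boxes}
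    \State Differentiate the program and run it modulo $M$ at $Z_{j,e}=\theta_e$
  \EndFor
  \State Accumulate \eqref{eq:increment} to obtain $\Lambda(S_1),\dots,\Lambda(S_n)$
\EndFor
\State \Return $U(S_1),\dots,U(S_n)$, formed as in Lemma~\ref{lem:stars}
\end{algorithmic}
\end{algorithm}

\section{The Algorithm for All Windows}\label{sec:windows}

We use layered range trees \citep[Chapter~5]{bcko08} in the following form. For $n$ points in $\R^d$ with $d\le3$, the prefixes of the sorted lists in the tree are $O(n\log^{d-1}n)$ \emph{canonical sets}. Given weights on the points, the total weights of all canonical sets take $O(n\log^{d-1}n)$ additions. The points in any axis-parallel box form a signed sum of $O(\log^{d-1}n)$ canonical sets. These can be found in $O(\log^2n)$ time, after $O(n\log^2n)$ preprocessing.

Now take two such point sets, of dimensions $d_1+d_2=4$, and an $n\times n$ matrix $F$. Summing first within columns and then within rows, we tabulate the sum of $F$ over every product of two canonical sets in $O(n^2\log^2n)$ time. After that, any sum
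\begin{equation}\label{eq:pairs}
\sum_{p\in Q}\sum_{q\in Q'}F(p,q)
\end{equation}
over the points in two boxes $Q,Q'$ costs $O(\log^2n)$.

\begin{proof}[Proof of Theorem~\ref{thm:windows}]
Fix a star sum $\Lambda$. Let $\Gamma(l,r)$ be the contribution of the quadruples whose smallest index is $l$ and whose largest is $r$. Windows of one point are immediate, empty windows have value zero, and for $l<r$
\[
\Lambda(S_{l,r})=\Lambda(S_{l+1,r})+\Lambda(S_{l,r-1})-\Lambda(S_{l+1,r-1})+\Gamma(l,r).
\]
So it suffices to find all $\Gamma(l,r)$ with $l<r$. Classify the quadruples by which positions hold $l$, which hold $r$, and which hold an \emph{inner} index strictly between the two. There are constantly many patterns, each with at most two inner positions. Comparisons that involve no inner index are checked directly.

A pattern without inner positions is a single term. A pattern with one inner position asks for the number of points $(x_p,y_p,p)$ in a box. In the remaining patterns the four positions hold $l,r,p,q$ in some order, and we must count the pairs $l<p,q<r$ that satisfy both stars, with $p=q$ allowed. There are three cases.

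\begin{enumerate}[(i)]
\item \emph{Neither center is inner.} Then $p$ and $q$ are never compared with each other. The count is a product of two box counts in three dimensions.

\item \emph{Both centers are inner.} Let $F(p,q)$ indicate that the comparisons between $p$ and $q$ hold. The other conditions confine $p$ and $q$ to boxes depending on $(l,r)$. Both boxes restrict the index. The $x$-coordinate is restricted only for the center of $\sigma$, and the $y$-coordinate only for the center of $\sigma'$. The dimensions add up to four, so the count has the form \eqref{eq:pairs}.

\item \emph{Exactly one center is inner.} Exchanging $x$ with $y$ and reversing the sequence if necessary, let $\sigma$ be centered at $l$ and $\sigma'$ at $p$. Fix $l$. The star $\sigma$ then only decides which indices are admissible as $p$ and which as $q$. The star $\sigma'$ imposes one relation $y_q\diamond y_p$ and confines $y_p$ to an interval $K$ depending on $y_l$ and $y_r$.

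Let $r$ increase, and maintain a balanced binary tree over the distinct $y$-values. Each node stores three counts for the inner indices with $y$-value in its range: the admissible $p$, the admissible $q$, and the admissible pairs with $y_q\diamond y_p$. At a leaf the third count is either zero or the product of the first two. If $y_p$ and $y_q$ lie in disjoint ranges, the order of the ranges decides $\diamond$. The counts of two adjacent ranges therefore combine in constant time. Hence inserting an index, or finding the counts for an interval, takes $O(\log n)$ time. The counts for $K$ and for the two intervals below and above $K$ determine the answer for $(l,r)$.
\end{enumerate}
In every case all pairs $(l,r)$ are handled in $O(n^2\log^2n)$ time.
\end{proof}

\section{A Converse Reduction}\label{sec:converse}

The sums of Section~\ref{sec:sparse} are not peculiar to our method. Every algorithm for the initial segments can be used to evaluate them.

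\begin{prop}\label{prop:converse}
Let $\beta>1$. Suppose that $U$ can be computed for all initial segments of any $n$ points without ties in $O(n^\beta)$ time. Then $J_1$ and $J_2$ can be computed in $O(m^\beta)$ time for tables with $m$ entries, all equal to $1$. In particular, the triangles in a graph with $m$ edges can be counted in $O(m^\beta)$ time.
\end{prop}

The construction is in the spirit of the encodings of graphs by \citet{dg20} and \citet{chan23}. It uses the following fact from \citet{wdl16}. In the absence of ties, $U$ is the sum of a score $b$ over all four-point subsets. Divide such a subset into its two lowest and its two highest points, once by $x$ and once by $y$. Then $b=16$ if the two unordered partitions agree, and $b=-8$ otherwise.

\begin{proof}
Number the values of $u$, $v$ and $w$ that occur in the tables so that the classes are intervals. Both sums have the form
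\begin{equation}\label{eq:stages}
\sum_w\ \sum_{u,v}A(u,v)\,f_w(u)\,B(v,w)\,H_w(u,v).
\end{equation}
For $J_1$ take $f_w(u)=C(u,w)$ and $H_w(u,v)=D(\bar u,\bar v,\bar w)$. For $J_2$ take $f_w(u)=D(u,\bar w)$ and $H_w(u,v)=C(\bar u,w)$. Each entry that contributes to $H_w$ contributes the indicator of a rectangle, which is a signed sum of four quadrant indicators $I(u\ge u_1,v\ge v_1)$.

Let $R$ exceed all other coordinates used below. Represent stage $w$ by signed points of four colors:
\begin{enumerate}[(1)]
\item a positive point $(4u,4v)$ for each entry of $A$;
\item a pair $(4u_0\pm1,R)$, with signs $\pm$, whenever $f_w(u_0)=1$;
\item a pair $(R,4v_0\pm1)$, with signs $\pm$, whenever $B(v_0,w)=1$;
\item a point $(4u_1-2,4v_1-2)$ for each quadrant of $H_w$, with its sign.
\end{enumerate}
Points of different colors are never tied. Fix one point each of colors 1 and 4 and one pair each of colors 2 and 3. Add up $b$ over the four resulting quadruples, weighted by the signs in colors 2 and 3. We name points by their colors.

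If $u_0\ne u$, or if point 4 lies to the right of point 1, the choice in color 2 affects neither partition, and the sum is zero. Likewise it is zero if $v_0\ne v$ or if point 4 lies above point 1. In the remaining case, the partition by $x$ is $14|23$ or $24|13$ according as the sign in color 2 is $+$ or $-$. The partition by $y$ is $14|23$ or $34|12$ according as the sign in color 3 is $+$ or $-$. The sum is then $16+8+8-8=24$. It follows that the signed sum of $b$ over all quadruples with four different colors is $24$ times the inner sum in \eqref{eq:stages}.

List the points of color 1 first. Then pass through the stages in order, appending each new signed point, and cancelling each expired one by appending a copy with the opposite sign. The classes of $w$ are intervals, so every table entry starts and expires at most once, and the list has length $O(m)$. Break the ties within each color by a small perturbation, which affects no quadruple with four different colors.

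Choose one sign for each color, and let $P_1,\dots,P_4$ be the points of the four colors with these signs in a given initial segment of the list. By inclusion and exclusion, the sum of $b$ over $P_1\times\dots\times P_4$ equals
\[
\sum_{\mathcal I\subseteq\{1,2,3,4\}}(-1)^{4-|\mathcal I|}\,U\Big(\bigcup_{i\in\mathcal I}P_i\Big).
\]
Each union is an initial segment of one of constantly many sublists. A constant number of runs of the assumed algorithm therefore yields all the inner sums in \eqref{eq:stages}.

Finally, let $A=B=C$ be the adjacency matrix of a graph, let each variable have a single class, and let $D=1$. Then $J_1$ is six times the number of triangles.
\end{proof}

For a graph on $k$ vertices the resulting time is $O(k^{2\beta})$. Thus any $\beta<3/2$ gives subcubic triangle counting, and a nearly linear algorithm for the initial segments would count triangles in nearly quadratic time.

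\section{Conclusion}

Along any given sequence of $n$ updates, $t^*$ can be computed exactly at an average cost of $O(n^{4/9+\varepsilon})$ per value. Over all windows of a series, the average cost is $O(\log^2n)$. The first result needs the updates in advance and rests on asymptotically fast matrix products, so we make no claim about its speed in practice. The second uses only binary trees and partial sums. We have not shown that the exponent $13/9$ is optimal, but by Proposition~\ref{prop:converse} any improvement would carry over to both sums of Section~\ref{sec:sparse} for tables of zeros and ones.

\appendix

\section{Modifications for the V-Statistic}

The V-statistic of \citet{bd14} is $V(S)/|S|^4$, where
\[
V(S)=\sum_{\mathbf i}a(x_{\mathbf i})a(y_{\mathbf i})
\]
and repeated indices are allowed. Appendix~\ref{sec:proof} shows that $V$ is a fixed integer combination of star sums. Since our algorithms evaluate each star sum separately, Theorems~\ref{thm:main} and~\ref{thm:windows} also hold with $V$ in place of $U$.

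\section{Proof of Lemma \ref{lem:stars}}\label{sec:proof}

By \eqref{eq:a}, exchanging $z_1$ with $z_4$, or $z_2$ with $z_3$, changes the sign of $a$. Hence $h(\mathbf i)=a(x_{\mathbf i})a(y_{\mathbf i})$ is invariant under both exchanges, and it vanishes if $i_1=i_4$ or $i_2=i_3$. With $\delta_{jk}=I(i_j=i_k)$, this gives
\[
U=\sum_{\mathbf i}h(\mathbf i)(1-\delta_{12})(1-\delta_{13})(1-\delta_{24})(1-\delta_{34}).
\]
Expand the product. Two factors $\delta$ that share a subscript force $i_1=i_4$ or $i_2=i_3$. The only surviving terms are therefore the constant, the four single factors, and the products $\delta_{12}\delta_{34}$ and $\delta_{13}\delta_{24}$. By the invariance of $h$, the four single factors give equal sums, and so do the two products. Thus
\begin{equation}\label{eq:UV}
U=V-4W+2W',\qquad W=\sum_{i,k,l}h(i,i,k,l),\qquad W'=\sum_{i,k}h(i,i,k,k).
\end{equation}

Distinguishing the cases $z_2\le z_1$ and $z_1<z_2$, we find
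\begin{align*}
I(z_1,z_2<z_3,z_4)={}&I(z_2\le z_1)I(z_3>z_1)I(z_4>z_1)\\
&+I(z_1<z_2)I(z_3>z_2)I(z_4>z_2).
\end{align*}
So each indicator in \eqref{eq:a} is a sum of two stars, and $V$ is a signed sum of $64$ star sums. Moreover,
\begin{align*}
a(z_1,z_1,z_3,z_4)&=-I(z_3>z_1)I(z_4>z_1)-I(z_3<z_1)I(z_4<z_1),\\
a(z_1,z_1,z_3,z_3)&=-I(z_3>z_1)-I(z_3<z_1).
\end{align*}
As functions of $(z_1,\dots,z_4)$, both right-hand sides are signed sums of stars with center $1$. The first leaves one argument unconstrained and the second leaves two. Summing over an unconstrained index multiplies by $|S|$, so $|S|\,W$ and $|S|^2W'$ are each a sum of four star sums. Substituting into \eqref{eq:UV} proves the lemma. \qed

\end{document}
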